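# Cuts from a tree: a short proof of the compact formulation for minimum cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Carr, Konjevod, Little, Natarajan and Parekh showed that the minimum cut problem, on $n$ vertices with nonnegative edge costs, has an exact linear formulation with $O(n^2)$ variables and $O(n^3)$ constraints. One of their proofs relies on Lovász's splitting-off theorem, and the other on a long case analysis. We give a short proof from first principles. The constraints allow us to grow, one segment per vertex, a tree of total length one whose distances are bounded by the edge variables. The edges of this tree define a convex combination of cuts dominated by the given solution. The proof also yields an algorithm: from any feasible solution it finds such a combination, with at most $2n-3$ cuts, in $O(n^2)$ arithmetic operations.

## 1 Introduction

Linear programs are both a tool for solving combinatorial problems and a way of measuring their complexity. In either role a small formulation is valuable, and auxiliary variables are the usual means of obtaining one. It is typically easy to check that such a formulation admits all the intended solutions. The work lies in showing that no fractional solution is cheaper, and this can become much easier once the auxiliary variables have a meaning at fractional points. This paper supplies such a meaning for a formulation of minimum cut: its auxiliary variables are the lengths of the branches of a tree.

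### 1.1 Minimum cut

The *(global) minimum cut* problem asks for a partition of the vertices of a graph into two nonempty parts that minimizes the cost of the edges between them. Combining $|V|-1$ formulations for minimum $s$-$t$ cut gives a linear program with $\Theta(|V||E|)$ variables and constraints. Carr, Konjevod, Little, Natarajan and Parekh [5] found one that needs only a variable for each pair of vertices and $|V|-1$ more. Their main theorem says that its optimal value is the cost of a minimum cut.

They prove this twice. The first proof scales the costs to obtain an Eulerian multigraph, and then eliminates its vertices using Lovász's splitting-off theorem [8, Exercise 6.51], which carries most of the difficulty. The second proof peels a cut off a minimal fractional solution. It is self-contained, and it also shows that minimal solutions are convex combinations of cuts. However, it takes eight lemmas [5, Lemmas 12–19], followed by further case analysis, to show that the cut and the remainder are both feasible.

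We know of no other proof. Carr, Iglesias, Lancia and Moseley [4] give a short telescoping argument for the special case in which the cost vector is a Hamilton cycle. Cavey and Genlik [6] obtain a related vertex-by-vertex decomposition of the subtour elimination polytope, again by splitting-off.

### 1.2 Our results

We prove the main theorem of [5] for all nonnegative costs (Theorem 2). The whole proof is in Section 2. It is a single induction with a two-case step, followed by a sum over the edges of a tree. It uses no splitting-off, uncrossing or linear programming duality, and it applies directly to every feasible solution.

In Section 3 we read the constructive results of [5] off the same tree. We also find that at most $2n-3$ cuts are needed, that they come from a laminar family, and that $O(n^2)$ arithmetic operations suffice to compute them. The bound on the number of peeling steps in [5] is $n-1+\binom n2$.

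The facts about trees that we use are classical, and we include their short proofs.

- Pairwise intersecting balls in a tree have a common point. This is a case of the Helly property of subtrees, and is also known as hyperconvexity (see Kirk [7]). Its use for extending a nonexpansive map one point at a time goes back to Aronszajn and Panitchpakdi [1].
- A tree metric is a weighted sum of the cuts defined by the edges of the tree (Buneman [3]).
- Building a tree by attaching one new leaf at a time is standard in phylogenetics (Waterman, Smith, Singh and Beyer [9]).

The closest use of these ideas that we know is by Azarmehr and Behnezhad [2], in work on sublinear algorithms for the traveling salesman problem. They represent cut packings by trees whose distances are dominated by a metric, and they map points nonexpansively into such trees. They also prove the Helly property by the same standard deepest-point argument that we use. Our contribution is the observation that the constraints of [5] provide exactly the pairwise intersections needed to keep such a tree growing.

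### 1.3 Preliminaries

Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$, where $n\ge2$, and let $c\in\mathbb R_+^E$. Other graphs are covered by giving their missing edges cost zero. The symbols $x_{i,j}$ and $x_{j,i}$ denote the same component of a vector $x\in\mathbb R^E$.

A *shore* is a nonempty set $S\subseteq V\setminus\{1\}$. Its *cut* $\delta(S)$ consists of the edges with exactly one end in $S$. Every cut of $G$ arises in this way, so the cost of a minimum cut is
$$con(G)=\min\{c(\delta(S)) \mid S\text{ is a shore}\}.$$

We regard the edges of a finite tree as line segments of positive length, so a *point* of the tree may lie inside an edge. We write $[u,v]$ for the unique path between points $u$ and $v$, and $d(u,v)$ for its length. By uniqueness, $[u,w]\subseteq[u,v]\cup[v,w]$ for all points $u,v,w$.

To *attach* a segment at a point $p$ is to glue one end of a new segment to $p$. The other end is its *tip*. This changes no distance between old points. A segment of length zero is allowed: it adds nothing, and its tip is $p$.

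## 2 The formulation

The linear program of [5] has a variable $x_{i,j}$ for each edge, and further variables $z_2,\dots,z_n$:

$$(P(n))\qquad\text{Minimize }\ \sum_{ij\in E}c_{i,j}x_{i,j}$$

subject to

$$\sum_{2\le k\le n}z_k=1 \tag{1}$$

$$x_{i,k}+x_{j,k}\ge x_{i,j}+2z_k\qquad\forall\, i<j<k \tag{2}$$

$$x_{i,k}\ge z_k\qquad\forall\, i<k \tag{3}$$

$$x\ge0,\quad z\ge0. \tag{4}$$

For a shore $S$, let $x^S$ be the incidence vector of $\delta(S)$, and let $z^S$ be the unit vector whose 1 is in position $\min S$. The easy direction is verified as in [5].

**Lemma 1.** *For every shore $S$, the pair $(x^S,z^S)$ is feasible for $(P(n))$.*

*Proof.* Constraints (1) and (4) are clear. If $k=\min S$, then all vertices before $k$ lie outside $S$, so (2) and (3) hold with equality. For any other $k$ we have $z^S_k=0$. Then (3) is trivial, and (2) holds because a cut that separates $i$ from $j$ separates $k$ from one of them. □

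**Theorem 2** ([5, Theorem 5])**.** *For every $c\in\mathbb R_+^E$, the program $(P(n))$ has optimal value $con(G)$.*

The idea is to read (2) as
$$(x_{i,k}-z_k)+(x_{j,k}-z_k)\ge x_{i,j}.$$
If the vertices $i<k$ have been placed in a tree with distances bounded by $x$, this says that the balls of radius $x_{i,k}-z_k$ around them meet pairwise. The balls then have a common point, and there we can attach a segment of length $z_k$ for vertex $k$.

**Lemma 3.** *Let $(x,z)$ be feasible for $(P(n))$. Starting from a single point $v_1$, one can grow a tree by attaching, for $k=2,\dots,n$ in turn, a segment of length $z_k$ with tip $v_k$, so that $d(v_i,v_j)\le x_{i,j}$ for all $ij\in E$.*

*Proof.* Suppose that $v_1,\dots,v_{k-1}$ have been placed and satisfy the required bounds. For $i<k$ put $r_i=x_{i,k}-z_k$. Then $r_i\ge0$ by (3), and (2) gives
$$d(v_i,v_j)\le x_{i,j}\le r_i+r_j\qquad\text{for distinct } i,j<k. \tag{5}$$
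It suffices to find a point $p$ of the current tree with $d(v_i,p)\le r_i$ for all $i<k$. Attaching the new segment at $p$ then gives $d(v_i,v_k)=d(v_i,p)+z_k\le x_{i,k}$.

Call $v_1$ the root. From each $v_i$ with $i<k$, walk a distance $r_i$ toward the root, stopping early if the root is reached. Let $p$ be a stopping point farthest from the root, say that of the walk from $v_j$. Fix $i<k$.

*Case $p\in[v_i,v_1]$.* The walk from $v_i$ stops no farther from the root than $p$, so it visits $p$. Hence $d(v_i,p)\le r_i$.

*Case $p\notin[v_i,v_1]$.* Then $i\ne j$. Also $p$ is not the root, so $d(v_j,p)=r_j$. Since $p\in[v_j,v_1]\subseteq[v_j,v_i]\cup[v_i,v_1]$, the point $p$ lies on $[v_j,v_i]$. Hence $d(v_i,p)=d(v_i,v_j)-r_j\le r_i$ by (5). □

Let $T$ be the resulting tree, taking as its nodes the points $v_i$ and the points of attachment. For an edge $e$ of $T$, let $\lambda_e>0$ be its length, and let
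$$S_e=\{i\in V\mid e\text{ lies on }[v_1,v_i]\}.$$

**Lemma 4.** *Each $S_e$ is a shore, and*
$$\sum_e\lambda_e=1,\qquad \sum_e\lambda_e z^{S_e}=z,\qquad \sum_e\lambda_e x^{S_e}\le x. \tag{6}$$

*Proof.* Suppose that $e$ is part of the segment attached in step $k$. The path $[v_1,v_k]$ contains this whole segment, while the paths $[v_1,v_i]$ with $i<k$ lie in the earlier tree. So $S_e$ is a shore with $\min S_e=k$. The edges in this segment have total length $z_k$, which gives the second equation and, by (1), the first.

An edge $e$ lies on $[v_i,v_j]$ if and only if exactly one of $i,j$ belongs to $S_e$. Therefore $\sum_e\lambda_e x^{S_e}_{i,j}=d(v_i,v_j)\le x_{i,j}$. □

*Proof of Theorem 2.* By Lemma 1, some feasible solution has cost $con(G)$. Since $c\ge0$, Lemma 4 shows that every feasible $(x,z)$ satisfies
$$c\cdot x\ \ge\ \sum_e\lambda_e\,c(\delta(S_e))\ \ge\ con(G). \tag{7}$$
□

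## 3 Constructive decomposition

The proof of the main theorem is complete. We now show that the same tree gives the results for which [5] uses its second proof.

### 3.1 Extracting an integral solution

**Theorem 5.** *Given any feasible solution $(x,z)$ of $(P(n))$, one can compute a decomposition (6) with $O(n^2)$ arithmetic operations and comparisons. It has at most $2n-3$ terms, and its shores form a laminar family. If $(x,z)$ is optimal for $c\ge0$, then every $(x^{S_e},z^{S_e})$ is an optimal integral solution.*

*Proof.* The first segment is attached at $v_1$, so $T$ has at most $n+(n-2)$ nodes and hence at most $2n-3$ edges. The parts of a rooted tree below two edges are nested or disjoint, so the same is true of the sets $S_e$.

While growing $T$, store the parent of each node and its distance from the root. In step $k$, the walk from $v_i$ stops at distance $\max\{0,\,d(v_1,v_i)-r_i\}$ from the root. Thus $j$ can be chosen in $O(n)$ operations, and following the one walk from $v_j$ locates $p$ in $O(n)$ more. At the end, each $S_e$ can be listed in $O(n)$ operations.

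If $(x,z)$ is optimal, then (7) holds with equality. Every $\lambda_e$ is positive, so $c(\delta(S_e))=con(G)$ for every $e$. □

### 3.2 Convex decomposition into cuts

As in [5], a feasible solution $(x,z)$ is *minimal* if there is no feasible $(x',z)$ with $x'\le x$ and $x'\ne x$. The first assertion below is [5, Theorem 11].

**Theorem 6.** *A minimal feasible solution $(x,z)$ of $(P(n))$ equals the convex combination $\sum_e\lambda_e(x^{S_e},z^{S_e})$. Moreover, $x_{i,j}=d(v_i,v_j)$ for all $ij\in E$.*

*Proof.* The combination is feasible by Lemma 1. By Lemma 4 and its proof, it has the form $(x',z)$ with $x'_{i,j}=d(v_i,v_j)\le x_{i,j}$. Minimality forces $x'=x$. □

The tree also explains the particular peeling rule of [5]. For a minimal feasible $(x,z)$, and with the convention $x_{i,i}=0$, put
$$
\begin{aligned}
m&=\max\{k\mid z_k>0\},\\
F&=\{ij\in E\mid x_{i,j}>0\text{ and }\min\{x_{m,i},x_{m,j}\}=0\},\\
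\lambda&=\min\big(\{z_m\}\cup\{x_{i,j}\mid ij\in F\}\big).
\end{aligned}
$$
The rule subtracts $\lambda$ from $z_m$ and from each $x_{i,j}$ with $ij\in F$.

**Corollary 7.** *For a minimal feasible $(x,z)$, the point $v_m$ is a leaf of $T$, and its edge $f$ satisfies $\min S_f=m$, $\delta(S_f)=F$ and $\lambda_f=\lambda$.*

*Proof.* Segment $m$ is the last one of positive length, so its tip is a leaf and $f$ is part of it. Thus $\min S_f=m$. By Theorem 6, $S_f=\{i\mid v_i=v_m\}=\{i\mid x_{m,i}=0\}$, and so $\delta(S_f)=F$.

The edge $f$ lies in segment $m$ and on every path $[v_i,v_j]$ with $ij\in F$, so $\lambda_f\le\lambda$. The other end of $f$ is either the point where segment $m$ was attached, or a point $v_k$ with $k>m$. In the first case $\lambda_f=z_m$. In the second, $\lambda_f=x_{m,k}$ and $mk\in F$. Hence $\lambda_f\ge\lambda$. □

The rule therefore removes one term from the convex combination in Theorem 6. The removed solution is feasible by Lemma 1, and by Theorem 5 it is optimal whenever $(x,z)$ is. If $\lambda<1$, the remainder divided by $1-\lambda$ is a convex combination of the other terms, so it too is feasible. These are Theorems 8–10 of [5].

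## 4 Concluding remarks and open questions

The proof also covers Steiner cuts, an extension mentioned in [5]. Number the terminals $1,\dots,t$, where $t\ge2$. A shore $S$ separates two terminals exactly when $\min S\le t$. By Lemmas 1 and 4, adding the equations $z_k=0$ for $k>t$ to $(P(n))$ gives a program whose optimal value, for $c\ge0$, is the least cost of such a cut. It would be interesting to know whether a similar construction handles arbitrary pairwise connectivity requirements, a generalization asked about in [5].

Minimality cannot be dropped from Theorem 6. The shortest-path metric of $K_{2,3}$, together with $z=(1,0,0,0)$, is feasible for $(P(5))$, and it is the standard example of a metric that is not a nonnegative combination of cuts. Feasibility alone therefore does not certify $\ell_1$-embeddability, and we make no claim about the certificate proposed in [5, Section 5].
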